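\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem*{remark}{Remark}

\title{Lifting stochastic decoders to random manifolds at optimal cost}
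\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the decoder of a generative model is a smooth stochastic process, expected curve lengths give its latent space a Finsler metric. Most decoders, however, only specify one distribution for each latent point. They acquire this geometry once they are lifted to a process with those marginals.

The Wasserstein distances between the marginals bound the lengths of any lift from below. With one latent variable the bound is attained, by the superposition principle of optimal transport. With two or more, the optimal couplings along different paths conflict.

In this work, we determine the cost of this conflict. Every decoder that is Lipschitz for the distance $W_2$ has a smooth lift, accurate to within $\eps$, whose mean expected length is $\mathcal{O}(\sqrt{\log(1/\eps)})$. The constant does not depend on the data dimension, and the rate is optimal as soon as the latent and data spaces have dimension two. In the worst case the best Finsler energy is of order $\log(1/\eps)$, while the best energy in the expected Riemannian metric is of order $\eps^{-2}$. For decoders that are only Lipschitz for $W_1$, the worst-case length is $\log(1/\eps)$, up to a factor $\log\log(1/\eps)$.
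\end{abstract}

\section{Introduction}

A generative model explains observations $x\in\RR^D$ through latent variables $z\in\cZ\subset\RR^q$. If the decoder is a smooth map $f$, a latent curve can be measured by the length of its image. If $f$ is random, this length is random, and there are two ways to summarise it. Writing $J$ for the Jacobian of $f$, they are given by the norms
\[
\norm{v}_R=\sqrt{\EE|Jv|^2}\qquad\text{and}\qquad \norm{v}_F=\EE|Jv| .
\]
The first comes from the expected Riemannian metric \citep{tosi}. The second measures expected length. \citet{pouplin} showed that it is a Finsler metric, and that for Gaussian processes with independent outputs the two norms have a relative difference of $\mathcal{O}(1/D)$.

Both norms need the joint law of $f$ at nearby points. As \citet{pouplin} point out, a variational autoencoder does not provide one: its decoder is only a family of distributions $\mu_z=p(\cdot\,|z)$. The natural remedy is to choose a process with $f(z)\sim\mu_z$ for all $z$, which we call a \emph{lift}. For a Gaussian decoder with diagonal covariance, the reparametrisation trick gives a lift that couples every pair $\mu_z,\mu_{z'}$ optimally. Hierarchical, autoregressive and diffusion decoders have no such formula. A careless lift can make curves arbitrarily long even when $\mu_z$ hardly changes, and the lengths then describe the lift and not the model.

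Some length is unavoidable. Under a smooth lift, a curve from $z$ to $z'$ has Finsler length at least $W_1(\mu_z,\mu_{z'})$ and Riemannian length at least $W_2(\mu_z,\mu_{z'})$, where $W_p$ is the Wasserstein distance. To extend the geometry of random manifolds to general decoders, we need a converse. If the distributions move at bounded speed, how slowly can the samples be made to move?

\textbf{In this paper}, we answer this question for $q,D\ge 2$. We allow an error $\eps$ in the marginals, and we average lengths and energies over the latent space. We prove the following.
\begin{enumerate}
\item Every $W_2$-Lipschitz decoder has a smooth lift of expected length $\mathcal{O}(\sqrt{\log(1/\eps)})$, with a constant that depends only on $q$. Nothing is assumed about the shape of the distributions.
\item This rate is optimal. There is also a $W_2$-Lipschitz decoder for which every exact lift has sample paths of infinite total variation.
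\item In the worst case, the best Finsler energy is of order $\log(1/\eps)$ and the best Riemannian energy is of order $\eps^{-2}$, in every data dimension.
\item For $W_1$-Lipschitz decoders, the worst-case expected length lies between $\log(1/\eps)/\log\log(1/\eps)$ and $\log(1/\eps)$, up to constants.
\end{enumerate}

\textbf{We conclude} that expected length extends to all Lipschitz decoders at a logarithmic cost, while the expected Riemannian metric can incur a polynomial one. The agreement between the two for Gaussian processes does not follow from high dimension alone.

\subsection{Outline of the paper}
Section~\ref{sec:lifts} defines lifts and their costs, and builds one lift by chaining optimal transport plans along a random dyadic tree. Section~\ref{sec:upper} bounds its cost, and Section~\ref{sec:lower} gives decoders for which every lift is expensive. The sharp rates follow in Section~\ref{sec:sharp}. The main text summarises the proofs. Appendix~\ref{app:primer} recalls the facts from optimal transport that we use, and Appendix~\ref{app:proofs} contains the proofs in full.

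\subsection{Related works}

\subsubsection*{Geometry of stochastic decoders}
Expected pullback metrics were introduced by \citet{tosi} and \citet{oddity}. They were compared with expected lengths by \citet{eklund} and \citet{pouplin}, and \citet{syrota} study the identifiability of pullback geometry. In these works the map or process is given. \citet{pulling} avoid the choice of a process by pulling back the Fisher--Rao metric. Conditions for the existence of continuous or smooth lifts are studied by \citet{jost}. \citet{tam} bound the derivatives of a generator from below, for one target distribution and with respect to the noise input. We allow any dependence on the noise, and we differentiate in $z$.

\subsubsection*{Superposition in Wasserstein spaces}
For $q=1$, a curve of measures has a lift with exactly its Wasserstein speed \citep{ags,lisini}; for $W_1$ the paths may jump \citep{abedi}. For $D=1$, the quantile coupling loses nothing either. \citet{brenier} asked for a superposition principle with several parameters. \citet{lavenant19} showed that it fails for the quadratic energy, using the two-valued complex square root; see also \citet{lavenant23}. Our lower bound on the Riemannian energy quantifies his example. That example does not obstruct expected length, since the square root can be cut along a curve at finite cost, as in \citet{davila}. To our knowledge, it was not known whether a bounded loss is always possible for expected length, nor whether a logarithmic loss can be improved.

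\subsubsection*{Simultaneous couplings}
Coupling many distributions so that all pairs are nearly optimal is the rounding problem of metric labelling \citep{kleinberg}, and is studied systematically by \citet{li}. Gluing optimal plans along a random tree is due to \citet{archer}. It loses a logarithm, and Proposition~\ref{prop:pointwise} is their argument in our setting. For general metric spaces of labels, a logarithmic loss is necessary \citep{karloff}. For arbitrary families of planar distributions, an unbounded loss follows because $W_1$ does not embed in $L^1$ \citep{naor}. That obstruction is absent here, as the Euclidean metric of $\cZ$ embeds isometrically in $L^1$.

\subsubsection*{Tools from analysis}
Our upper bound uses the Markov type inequality of \citet{ball}. It leads to a square-function estimate in the spirit of \citet{dorronsoro}. Our first counterexample adds square roots at many scales, an idea of \citet{wermer}, and uses the sign pattern of the box of \citet{popescu}. The second uses a positive martingale, as counterexamples to $L^1$ inequalities often do \citep{conti}.

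\section{Lifts of a stochastic decoder}\label{sec:lifts}

The latent space is $\cZ=[0,1]^q$, with coordinate vectors $e_1,\dots,e_q$. We write $|\cdot|$ for the Euclidean and Frobenius norms. The positive constants $c,C$ may change from line to line, and depend at most on $q$. In particular, they never depend on $D$.

\subsection{Decoders and their lifts}

\begin{definition}
A \textbf{decoder} is a family $(\mu_z)_{z\in\cZ}$ of probability measures on $\RR^D$. For $p\in\{1,2\}$, it is \textbf{$W_p$-Lipschitz} if the measures have finite $p$-th moments and $W_p(\mu_z,\mu_{z'})\le|z-z'|$ for all $z,z'$.
\end{definition}

Any other Lipschitz constant reduces to this one by rescaling the data.

\begin{definition}
A \textbf{lift} of the decoder is a jointly measurable process $f:\cZ\to\RR^D$ with $f(z)\sim\mu_z$ for every $z$. A \textbf{smooth $\eps$-lift} in $W_p$ is a process with $C^\infty$ sample paths such that $W_p(\law f(z),\mu_z)\le\eps$ for every $z$.
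\end{definition}

We need both notions, because a Lipschitz decoder may have no continuous exact lift.

\subsection{Expected length and energies}

\begin{definition}
For a process with smooth sample paths, the \textbf{mean expected length}, the \textbf{Finsler energy} and the \textbf{Riemannian energy} are
\[
\cL(f)=\sum_{i=1}^q\int_\cZ\norm{e_i}_F\,dz,\qquad
\cE_F(f)=\sum_{i=1}^q\int_\cZ\norm{e_i}_F^2\,dz,\qquad
\cE_R(f)=\sum_{i=1}^q\int_\cZ\norm{e_i}_R^2\,dz .
\]
For any jointly measurable process, the \textbf{length at resolution $\delta$} is
\[
\cL_\delta(f)=\frac1\delta\sum_{i=1}^q\int_{\cZ\cap(\cZ-\delta e_i)}\EE|f(z+\delta e_i)-f(z)|\,dz .
\]
\end{definition}

These are the usual curve lengths and curve energies, averaged over the segments parallel to each axis and summed over the axes. For a smooth process,
\begin{equation}\label{eq:order}
\cL_\delta(f)^2\le\cL(f)^2\le q\,\cE_F(f)\le q\,\cE_R(f).
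\end{equation}

\subsection{The dyadic lift}\label{sec:dyadic}

Let $\mu$ be $W_p$-Lipschitz. Reflecting in the faces of $\cZ$ extends it to a $W_p$-Lipschitz family on $\RR^q$, of period $2$ in each coordinate. For each pair $z,z'$ we fix a $W_p$-optimal plan $\pi_{z,z'}$ between $\mu_z$ and $\mu_{z'}$, as in Appendix~\ref{app:primer}.

We draw three independent variables: a uniform orthogonal matrix $O$, a uniform shift $U\in[0,1)^q$, and a length $r_0$ with $\log_2r_0$ uniform on $[0,1]$. With $r_k=2^{-k}r_0$, the cubes of level $k\ge0$ are
\[
O\big(r_0U+r_k(n+[0,1)^q)\big),\qquad n\in\ZZ^q .
\]
We call this system the grid. Each cube has $2^q$ children at the next level. We write $c_Q$ for the centre of $Q$, and $Q_k(z)$ for the cube of level $k$ that contains $z$. We add a root, with centre $0$, as the parent of all cubes of level $0$.

\begin{definition}
Given the grid, draw a point from $\mu_0$ at the root. For each child $Q'$ of $Q$, draw $X_{Q'}$ from the conditional law of $\pi_{c_Q,c_{Q'}}$ given $X_Q$, using fresh randomness. The \textbf{dyadic lift} is
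\[
f(z)=\lim_{k\to\infty}X_{Q_k(z)},\qquad z\in\RR^q,
\]
with the value $0$ if the limit does not exist.
\end{definition}

\section{Comparison of Finsler, Riemannian and Wasserstein costs}

\subsection{Upper bounds}\label{sec:upper}

\begin{proposition}\label{prop:pointwise}
For a $W_p$-Lipschitz decoder, the dyadic lift satisfies $f(z)\sim\mu_z$ for every $z$. For $z\in\cZ$ and $0<|h|\le1/2$,
\[
\EE|f(z+h)-f(z)|\le C|h|\log\frac1{|h|},\qquad\text{and, if $p=2$,}\qquad \EE|f(z+h)-f(z)|^2\le C|h| .
\]
\end{proposition}
\begin{proof}[Proof summary]
The two points are first separated at level $k$ with probability at most $C2^k|h|$. Their values then differ by at most $C2^{-k}$ in $L^p$. See Section~\ref{app:pointwise}.
\end{proof}

This argument charges every level in full. Our main upper bound shows that for $p=2$ most levels are much cheaper.

\begin{theorem}\label{thm:upper}
For a $W_2$-Lipschitz decoder and $0<|h|\le1/2$, the dyadic lift satisfies
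\[
\int_\cZ\big(\EE|f(z+h)-f(z)|\big)^2\,dz\le C|h|^2\log\frac1{|h|}.
\]
In particular, $\cL_\delta(f)\le C\sqrt{\log(1/\delta)}$ for all $\delta\le1/2$.
\end{theorem}
\begin{proof}[Proof summary]
Chaining optimal plans along a random walk in the latent space gives a reversible Markov chain. Ball's inequality bounds its displacement from above, and the Wasserstein distance bounds it from below. After averaging over rotations and dilations, the gaps between the two bounds telescope over the scales. The values on two successive generations of the tree are therefore close to a random affine map, with relative errors that are square summable over the levels. The jumps of $f$ are governed by these errors, so $K$ levels cost $\sqrt K$ in total. The full proof is in Sections~\ref{app:square} and~\ref{app:upper}.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
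Let $q,D\ge2$, and let $\delta>0$ be below an absolute constant. Call a process $f$ accurate if $W_1(\law f(z),\mu_z)\le\delta$ for all $z$.
\begin{enumerate}
\item[(i)] There is a $W_2$-Lipschitz decoder for which every accurate process has $\cL_\delta(f)\ge c\sqrt{\log(1/\delta)}$.
\item[(ii)] There is a $W_1$-Lipschitz decoder for which every accurate process has $\cL_\delta(f)\ge c\,\dfrac{\log(1/\delta)}{\log\log(1/\delta)}$.
\item[(iii)] There is a $W_2$-Lipschitz decoder such that no map $u:\cZ\to\RR^D$ of bounded variation satisfies $u(z)\in\supp\mu_z$ almost everywhere. Hence the sample paths of each of its lifts almost surely have infinite total variation.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof summary]
For (i) and (iii), we add independent two-valued square roots at geometrically decreasing scales, with slopes $\theta_k$. The Wasserstein speed is at most $(\sum\theta_k^2)^{1/2}$. A lift must cut every scale separately, which costs a multiple of $\sum\theta_k$. For (ii), each of $K$ scales multiplies the velocity by a positive factor of mean one. The $W_1$ speed stays bounded, while each scale forces jumps of constant cost. The full proof is in Sections~\ref{app:grids}--\ref{app:w1}.
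\end{proof}

\begin{proposition}\label{prop:riemann}
Let $q,D\ge2$. There is a $W_2$-Lipschitz decoder such that, for all $\eps$ below an absolute constant, every smooth $\eps$-lift in $W_2$ has $\cE_R(f)\ge c\,\eps^{-2}$.
\end{proposition}
\begin{proof}[Proof summary]
A continuous map has to pass from one branch of a square root to the other. Accuracy confines the passage to a region of area $\mathcal{O}(\eps^2)$. See Section~\ref{app:riemann}.
\end{proof}

\subsection{Sharp rates for random manifolds}\label{sec:sharp}

\begin{theorem}\label{thm:main}
Let $q,D\ge2$ and $0<\eps\le\eps_0(q)$. Taking the supremum over $W_2$-Lipschitz decoders, and the infimum over their smooth $\eps$-lifts in $W_2$,
\[
\sup_\mu\inf_f\cL(f)\asymp\sqrt{\log\frac1\eps},\qquad
\sup_\mu\inf_f\cE_F(f)\asymp\log\frac1\eps,\qquad
\sup_\mu\inf_f\cE_R(f)\asymp\frac1{\eps^2},
\]
with constants that depend only on $q$. For each decoder, one process attains the three upper bounds. With $W_1$ in place of $W_2$,
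\[
c\,\frac{\log(1/\eps)}{\log\log(1/\eps)}\le\sup_\mu\inf_f\cL(f)\le C\log\frac1\eps .
\]
If $D\ge2q$, the upper bounds are attained by processes whose sample paths are immersions.
\end{theorem}

\begin{proof}
The lower bounds follow from \eqref{eq:order}, Theorem~\ref{thm:lower} with $\delta=\eps$, and Proposition~\ref{prop:riemann}.

For the upper bounds, let $f$ be the dyadic lift. Its sample paths are almost surely locally integrable. Let $g=f*\phi_\delta$, where $\phi_\delta$ is a standard mollifier supported in the ball of radius $\delta$. Then
\[
g(z)-f(z)=\int\phi_\delta(h)\big(f(z-h)-f(z)\big)dh,\qquad
\partial_ig(z)=\int\partial_i\phi_\delta(h)\big(f(z-h)-f(z)\big)dh,
\]
and $\int|\partial_i\phi_\delta|\le C/\delta$. For $p=2$, Minkowski's inequality, Proposition~\ref{prop:pointwise} and Theorem~\ref{thm:upper} give
\[
\EE|g(z)-f(z)|^2\le C\delta,\qquad \cE_R(g)\le C/\delta,\qquad \cE_F(g)\le C\log(1/\delta).
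\]
For $p=1$, Proposition~\ref{prop:pointwise} gives $\EE|g(z)-f(z)|\le C\delta\log(1/\delta)$ and $\cL(g)\le C\log(1/\delta)$. In both cases, $\delta=c\eps^2$ yields a smooth $\eps/2$-lift with the stated bounds.

Now let $D\ge2q$. The non-injective $D\times q$ matrices form a finite union of submanifolds of codimension at least $D-q+1>q$. For each sample path, the matrices $A$ such that $dg(z)+A$ is non-injective for some $z$ therefore form a null set. We add to $g$ the map $z\mapsto Az$, where $A$ has independent centred Gaussian entries of sufficiently small variance.
\end{proof}

The separation between the energies occurs within a single model. The decoder of Proposition~\ref{prop:riemann} has smooth $\eps$-lifts with $\cE_F\le C\log(1/\eps)$, while all of its smooth $\eps$-lifts have $\cE_R\ge c\eps^{-2}$. This is compatible with the rate $\mathcal{O}(1/D)$ of \citet{pouplin}, which relies on independent output coordinates.

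\begin{remark}
The lower bounds persist for smooth positive likelihoods. Average one of our examples in $z$ at scale $\sigma$, and add Gaussian observation noise of variance $\sigma^2$. Both operations preserve the Lipschitz bound. The examples live in the first two data coordinates, and there the marginals move by at most $3\sigma$. Every exact smooth lift of the new decoder thus obeys the corresponding lower bound with $\eps=3\sigma$.
\end{remark}

\section{Discussion}

A decoder does not determine a random manifold, but it does determine how short such a manifold can be. We have shown that bounded speed in $W_2$ always allows a mean expected length of order $\sqrt{\log(1/\eps)}$, and that this cannot be improved. This is a superposition principle in several variables, with its optimal loss. The construction uses only optimal plans between pairs of distributions, and its guarantee is the same in every data dimension.

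The results also give a reason to prefer the Finsler metric for multimodal decoders. A sample path may be forced to switch quickly from one mode to another. Expected length charges the switch by the distance covered, whereas the expected Riemannian metric also charges for its speed.

Some questions remain open. Theorem~\ref{thm:upper} is an average over the latent space, and at an individual point we only prove the logarithmic bound of Proposition~\ref{prop:pointwise}. We have not closed the factor $\log\log(1/\eps)$ for $W_1$, nor treated $W_p$ for $1<p<2$. Finally, our constants grow quickly with $q$, and we have not tried to optimise them.

\subsection*{Notations}
\begin{tabular}{cp{0.78\textwidth}}
$\cZ$, $\TT$ & Latent cube $[0,1]^q$, and torus $\RR^q/2\ZZ^q$ with its uniform probability measure,\\
$\mu_z$, $\pi_{z,z'}$ & Distribution decoded at $z$, and optimal plan between $\mu_z$ and $\mu_{z'}$,\\
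$\cL$, $\cL_\delta$ & Mean expected length, and its version at resolution $\delta$,\\
$\cE_F$, $\cE_R$ & Finsler and Riemannian energies,\\
$O$, $r_k$, $Q_k(z)$ & Orientation of the grid, side length at level $k$, and cube of level $k$ containing $z$.
\end{tabular}

\appendix

\section{A primer on optimal transport}\label{app:primer}

For measures $\mu,\nu$ on $\RR^D$ with finite $p$-th moments, $W_p(\mu,\nu)^p$ is the minimum of $\EE|X-Y|^p$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. The law of a minimising pair is an optimal plan. The function $W_p$ is a metric, and $W_1\le W_2$.

An optimal plan can be chosen as a measurable function of $(\mu,\nu)$ \citep[Corollary~5.22]{villani}. We define $\pi_{z,z'}$ by this choice when the first non-zero coordinate of $z'-z$ is positive. We let $\pi_{z',z}$ be its transpose, and $\pi_{z,z}$ the diagonal plan. The plans are then symmetric, and unchanged when $z$ and $z'$ are translated by the same element of $2\ZZ^q$. Their conditional laws can be chosen jointly measurable, so the dyadic lift is a jointly measurable process.

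We also use an elementary fact about the tree of Section~\ref{sec:dyadic}. Given the grid, the values along any simple path of the tree form a Markov chain whose consecutive pairs have the laws $\pi_{z,z'}$. Indeed, given the value at the highest vertex of the path, its two branches are independent Markov chains, and the Markov property is preserved by time reversal.

\section{Proofs}\label{app:proofs}

\subsection{Pointwise bounds}\label{app:pointwise}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Condition on the grid. Then $X_Q\sim\mu_{c_Q}$, and $\norm{X_{Q'}-X_Q}_{L^p}\le|c_{Q'}-c_Q|$ for each child $Q'$ of $Q$. For fixed $z$, the sequence $X_{Q_k(z)}$ therefore converges almost surely and in $L^p$, with
\begin{equation}\label{eq:tail}
\norm{f(z)-X_{Q_k(z)}}_{L^p}\le C2^{-k}.
\end{equation}
The centres converge to $z$, so $f(z)\sim\mu_z$.

Let $j\ge0$ be the first level at which $z$ and $z+h$ lie in different cubes. Given the grid, $\norm{f(z+h)-f(z)}_{L^p}\le C2^{-j}$. For $j\ge1$ this follows from \eqref{eq:tail} at level $j-1$. For $j=0$ we pass through the root, which is at bounded distance. The shift is uniform, so $\PP(j\le k)\le\sqrt q\,2^k|h|$. Choose $K$ with $2^{-K}\le|h|<2^{1-K}$. For $1\le s\le p$,
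\[
\EE|f(z+h)-f(z)|^s\le C2^{-Ks}+C|h|\sum_{k=0}^K2^{k(1-s)} .
\]
The cases $s=1$ and $s=2$ are the two claims.
\end{proof}

\subsection{Chained optimal plans are almost affine}\label{app:square}

In this section and the next, $p=2$. Integrals over $\TT=\RR^q/2\ZZ^q$ use the uniform probability measure. Define
\[
\Phi(h)=\int_\TT W_2(\mu_z,\mu_{z+h})^2\,dz,\qquad\text{so that}\qquad 0\le\Phi(h)\le|h|^2 .
\]
We call a function of an orthogonal matrix $O$ and a length $\rho>0$ \textbf{balanced} if it is a finite sum
\[
\sum_{n\in\ZZ^q\setminus\{0\}}\lambda_n\Phi(\rho On),\qquad\text{with}\qquad\sum_n\lambda_n|n|^2=0,
\]
whose real coefficients $\lambda_n$ depend only on $q$. In other words, the sum would vanish if $\Phi(h)$ were equal to $|h|^2$.

Fix $O$ and $\rho$, and let $\cS=\{\pm1\}^q\cup\{\pm2\}^q$. For a word $w=(n_1,\dots,n_m)\in\cS^m$, put $\bar w=n_1+\dots+n_m$. Let $z_0$ be uniform on $[0,2)^q$, and let $z_j=z_{j-1}+\rho On_j$. Given these points, let $X_0,\dots,X_m$ be the Markov chain with consecutive laws $\pi_{z_{j-1},z_j}$. Define
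\[
d(w)=\EE|X_m-X_0|^2,\qquad
\Delta_m=m\avg_{n\in\cS}\Phi(\rho On)-\avg_{w\in\cS^m}\Phi(\rho O\bar w).
\]
The function $\Delta_m$ is balanced, because the steps in $\cS$ have mean zero.

\begin{lemma}\label{lem:excess}
For every $w\in\cS^m$, we have $0\le d(w)-\Phi(\rho O\bar w)\le|\cS|^m\Delta_m$.
\end{lemma}
\begin{proof}
Given $z_0$, the pair $(X_0,X_m)$ couples $\mu_{z_0}$ and $\mu_{z_m}$. This gives the first inequality, which is an equality for $m=1$.

Now draw the steps independently and uniformly from $\cS$. Then $(z_j,X_j)$ is a stationary Markov chain on $\TT\times\RR^D$, with invariant measure $dz\,\mu_z(dx)$. It is reversible, since $\cS=-\cS$ and the plans are symmetric. Its transition operator $P$ is thus a self-adjoint contraction of $L^2$. On $[-1,1]$ we have $1-t^m\le m(1-t)$. Following \citet{ball}, we apply the spectral theorem to the coordinate functions $x_1,\dots,x_D$:
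\[
\avg_{w\in\cS^m}d(w)=2\sum_{i=1}^D\langle(I-P^m)x_i,x_i\rangle
\le2m\sum_{i=1}^D\langle(I-P)x_i,x_i\rangle=m\avg_{n\in\cS}\Phi(\rho On).
\]
The non-negative numbers $d(w)-\Phi(\rho O\bar w)$ have average at most $\Delta_m$, so each is at most $|\cS|^m\Delta_m$.
\end{proof}

Let $Q$ be a cube with centre $y$, side $r$ and orientation $O$. Its children $Q_\nu$ have centres $y+rO\nu/4$, for $\nu\in\{\pm1\}^q$. We attach to $Q$ the random affine map
\begin{equation}\label{eq:affine}
A_Q(z)=X_Q+\frac4r\avg_\nu\,\langle z-y,O\nu\rangle\,(X_{Q_\nu}-X_Q).
\end{equation}
Since $\avg_\nu\nu\nu^\top=I$, this formula reproduces affine maps: if the values $X$ are those of an affine map at the centres, then $A_Q$ is that map. We measure the change between two generations by
\[
b_Q=\sum_\nu\Big(\frac1r\big|(A_{Q_\nu}-A_Q)(y)\big|+\big|dA_{Q_\nu}-dA_Q\big|\Big).
\]
Given the grid, the law of $b_Q$ depends only on $(y,O,r)$, and is periodic in $y$. Let $\beta(y,O,r)$ be its conditional $L^2$ norm, and put
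\[
B(O,r)=\int_\TT\beta(y,O,r)^2\,dy .
\]

\begin{lemma}\label{lem:balanced}
The function $\rho^2B(O,8\rho)$ is bounded above by a balanced function.
\end{lemma}
\begin{proof}
Let $r=8\rho$, and consider the finite tree formed by $Q$, its children and its grandchildren. A vertex $s$ has centre $y+\rho On_s$ with $n_s\in\ZZ^q$, and each edge is a step in $\cS$. The path between distinct vertices $s,s'$ is a word $w(s,s')$ of length at most $4$, with sum $n_{s'}-n_s$. By the Markov property of Appendix~\ref{app:primer} and translation invariance on $\TT$,
\[
\int_\TT\EE|X_s-X_{s'}|^2\,dy=d(w(s,s')).
\]
Let $(a_s)$ be real coefficients that depend only on $q$, with $\sum a_s=0$ and $\sum a_sn_s=0$. The first condition and Lemma~\ref{lem:excess} give
\begin{align*}
\int_\TT\EE\Big|\sum_sa_sX_s\Big|^2dy
&=-\frac12\sum_{s\ne s'}a_sa_{s'}\,d(w(s,s'))\\
&\le-\frac12\sum_{s\ne s'}a_sa_{s'}\,\Phi\big(\rho O(n_{s'}-n_s)\big)+C(\Delta_2+\Delta_3+\Delta_4).
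\end{align*}
The right-hand side is balanced, since $-\frac12\sum a_sa_{s'}|n_{s'}-n_s|^2=|\sum a_sn_s|^2=0$.

The vectors $(A_{Q_\nu}-A_Q)(y)$ and $r(dA_{Q_\nu}-dA_Q)Oe_i$ are linear combinations of the $X_s$. By \eqref{eq:affine}, their coefficients do not depend on $y$, $O$ or $r$. They vanish on affine data, so the coefficients satisfy both conditions. Finally, $r^2b_Q^2$ is at most $C$ times the sum of the squared norms of these vectors.
\end{proof}

\begin{lemma}\label{lem:square}
We have $\displaystyle\sum_{k\ge0}\EE\,B(O,r_k)\le C$.
\end{lemma}
\begin{proof}
Let $(\lambda_n)$ be the coefficients from Lemma~\ref{lem:balanced}. Let $\psi(t)\in[0,1]$ be the average of $\Phi(h)/t^2$ over the sphere $|h|=t$. Averaging over $O$ gives
\[
\EE_O\,B(O,8\rho)\le\sum_n\lambda_n|n|^2\,\psi(|n|\rho).
\]
The variable $\log_2(r_k/8)$ is uniform on $[-k-3,-k-2]$. With $a=2^{-K-2}$ and $b=1/4$, we obtain
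\[
\sum_{k=0}^{K-1}\EE\,B(O,r_k)\le\frac1{\log2}\sum_n\lambda_n|n|^2\int_a^b\big(\psi(|n|\rho)-\psi(\rho)\big)\frac{d\rho}\rho,
\]
where subtracting $\psi(\rho)$ changes nothing because $\sum\lambda_n|n|^2=0$. The last integral equals
\[
\int_b^{|n|b}\psi(\rho)\frac{d\rho}\rho-\int_a^{|n|a}\psi(\rho)\frac{d\rho}\rho,
\]
and both terms lie in $[0,\log|n|]$. The sum over $k$ is therefore at most $\sum_n|\lambda_n||n|^2\log_2|n|$, for every $K$.
\end{proof}

\subsection{The square root of the logarithm}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $K$ with $2^{-K}\le|h|<2^{1-K}$. Put $f_k(z)=A_{Q_k(z)}(z)$ and $g_k=f_{k+1}-f_k$, so that
\[
f=f_0+\sum_{k=0}^{K-1}g_k+(f-f_K).
\]

We first treat the two outer terms. Given the grid, \eqref{eq:affine} implies $\norm{dA_Q}_{L^2}\le C$ for every cube. With \eqref{eq:tail}, this gives $\EE|f(z)-f_K(z)|\le C|h|$ at every point. For $z\in\cZ$, the conditional mean of $|f_0(z+h)-f_0(z)|$ is at most $C|h|$ if the two points share a cube of level $0$. Otherwise it is at most $C$, and this happens with probability at most $C|h|$. The outer terms thus contribute at most $C|h|$.

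Now fix $k<K$. On each child of a cube $Q$ of level $k$, the map $g_k$ is affine, with $|dg_k|\le b_Q$ and $|g_k|\le Cr_kb_Q$. Write the centre of $Q_k(z)$ as $z-r_kOu(z)$. Given $(O,r_0)$, the offset $u(z)$ is uniform on $[-\frac12,\frac12)^q$. Let $N_k$ be the set of offsets with a coordinate within $2^k|h|$ of $\frac12\ZZ$. Its volume is at most $4q\,2^k|h|$. If $z$ and $z+h$ lie in different cubes of level $k+1$, then both $u(z)$ and $u(z+h)$ belong to $N_k$. Define
\[
\omega_k(u)=|h|+2^{-k}\mathbf 1_{N_k}(u),\qquad\text{so that}\qquad\int\omega_k(u)\,du\le C|h| .
\]
Whether or not the two points are separated, we have
\[
|g_k(z+h)-g_k(z)|\le C\,\omega_k(u(z))\,b_{Q_k(z)}+C\,\omega_k(u(z+h))\,b_{Q_k(z+h)}.
\]
Taking expectations, first given the grid, yields $\EE|g_k(z+h)-g_k(z)|\le C\big(T_k(z)+T_k(z+h)\big)$, where
\[
T_k(z)=\EE_{O,r_0}\int\omega_k(u)\,\beta(z-r_kOu,O,r_k)\,du .
\]
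By Minkowski's inequality and translation invariance,
\[
\norm{T_k}_{L^2(\TT)}\le C|h|\,\big(\EE\,B(O,r_k)\big)^{1/2}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:square} give $\sum_{k<K}\norm{T_k}_{L^2(\TT)}\le C|h|\sqrt K$. Since $K\le C\log(1/|h|)$, the theorem follows.
\end{proof}

\subsection{Reduction of the lower bounds to finite lattices}\label{app:grids}

Our examples have $q=D=2$. In higher dimensions, we let them depend on the first two latent coordinates and take values in the first two data coordinates.

For $a\in[0,\delta)^2$, let $\Lambda_a=(a+\delta\ZZ^2)\cap[0,1]^2$, with edges between points at distance $\delta$. For $x:\Lambda_a\to\RR^2$, put
\[
V(x)=\delta\sum_{\text{edges }zz'}|x(z)-x(z')| .
\]

\begin{lemma}\label{lem:reduction}
Suppose that $\EE V(x)\ge H$ for every $a$ and every random $x$ on $\Lambda_a$ with $x(z)\sim\mu_z$ for all $z\in\Lambda_a$. Then every accurate process has $\cL_\delta(f)\ge H-8$.
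\end{lemma}
\begin{proof}
Projecting the data and fixing the extra latent coordinates, we may assume $q=D=2$. Given $f$, draw each $x(z)$ from the conditional law of an optimal plan between $\law f(z)$ and $\mu_z$. Then $x(z)\sim\mu_z$ and $\EE|x(z)-f(z)|\le\delta$. There are at most $4\delta^{-2}$ edges, so $\EE V(f|_{\Lambda_a})\ge H-8$. The average of the left-hand side over $a$ is $\cL_\delta(f)$.
\end{proof}

\subsection{Square roots at many scales}\label{app:w2}

We prove parts (i) and (iii) of Theorem~\ref{thm:lower}. We identify the data plane with $\mathbb C$.

\paragraph{A periodic square root.}
Define
\[
s(z)=\Big(\dist(z_1,\ZZ),\;(-1)^{\lfloor z_1\rfloor\lfloor z_2\rfloor}\dist(z_2,\ZZ)\Big),\qquad\text{so that}\qquad|s(z)|=\dist(z,\ZZ^2).
\]
This map is $1$-Lipschitz on each unit cell, and continuous across horizontal cell boundaries. Across a vertical boundary it is multiplied by $(-1)^{\lfloor z_2\rfloor}$. The two-valued map $\pm s$ is therefore continuous, and
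\begin{equation}\label{eq:slip}
\min_\pm|s(z)\mp s(z')|\le|z-z'| .
\end{equation}
A small loop around a point of $\ZZ^2$ crosses two vertical boundaries, with consecutive values of $\lfloor z_2\rfloor$. Hence a continuous branch of $\pm s$ changes sign after one turn around any point of $\ZZ^2$.

\paragraph{The decoder.}
Let $M=10^4$ and $\ell_k=M^{-k}$. Let $\theta_1\ge\theta_2\ge\dots\ge0$ satisfy $\sum\theta_k^2\le1$, and put $a_k=\theta_k\ell_k$. For complex numbers $\kappa_k$ of modulus one, to be chosen, define
\[
v_k(z)=\kappa_ka_k\,s(z/\ell_k),\qquad\mu_z=\law\Big(\sum_{k\ge1}\xi_kv_k(z)\Big),
\]
where the $\xi_k$ are independent uniform signs. Given $z$ and $z'$, we match the signs at each level according to \eqref{eq:slip}. By orthogonality, $W_2(\mu_z,\mu_{z'})^2\le\sum\theta_k^2|z-z'|^2$, so the decoder is $W_2$-Lipschitz.

We call the $2^k$ sums $\sum_{j\le k}\pm v_j(z)$ the \emph{$k$-sums} at $z$. Every point of $\supp\mu_z$ is within $2a_k/M$ of a $k$-sum.

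\paragraph{Good sites.}
Fix $k$ with $\theta_k>0$. The sites of level $k$ are the points $y\in\ell_k\ZZ^2\cap(0,1)^2$. The ring of $y$ is the set $\{z:\ell_k/4\le|z-y|_\infty<\ell_k/2\}$. We call $y$ \emph{good} if
\[
\Big|v_i(y)+\sum_{i<j<k}\eta_jv_j(y)\Big|\ge3(k-i)\theta_i\ell_k
\]
for all $1\le i<k$ and all $\eta_j\in\{0,\pm1\}$. Let $\gamma_k$ be the proportion of good sites of level $k$.

\begin{lemma}\label{lem:good}
If the $\kappa_j$ are independent and uniform on the unit circle, then $\EE\gamma_k\ge1/2$. For any choice of the $\kappa_j$, the $k$-sums at a point in the ring of a good site are at mutual distance at least $a_k/2$.
\end{lemma}
\begin{proof}
Fix $i<k$, and put $m=k-i$. The first coordinate of $y/\ell_i$ runs through the multiples of $M^{-m}$ in $(0,M^i)$. The proportion of sites with $|s(y/\ell_i)|<M^{-m/2}$ is thus at most $2M^{-m/2}$. For the other sites we use the bound $\PP(|\kappa v+b|<t)\le t/|v|$, valid for uniform $\kappa$ and fixed complex $v\ne0$ and $b$. Conditioning on all phases except $\kappa_i$, each of the $3^{m-1}$ inequalities with first index $i$ fails with probability at most $3mM^{-m/2}$. Hence
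\[
1-\EE\gamma_k\le\sum_{m\ge1}(2+m3^m)\,100^{-m}<\tfrac12 .
\]

Let $z$ be in the ring of a good site $y$. Half the difference between the $k$-sums of two distinct sign patterns is $\sum_{j\le k}\eta_jv_j(z)$, for some non-zero $\eta\in\{0,\pm1\}^k$. Let $i$ be the first index with $\eta_i\neq0$. If $i=k$, the modulus is $|v_k(z)|\ge a_k/4$. Suppose $i<k$. By \eqref{eq:slip}, for $i\le j\le k$ the vector $v_j(z)$ is within $\theta_i\ell_k$ of $\pm v_j(y)$, and $v_k(y)=0$. The modulus is then at least
\[
3(k-i)\theta_i\ell_k-(k-i+1)\theta_i\ell_k\ge a_k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cuts}
Let $0<\delta\le a_K/(100K)$. Every $x:\Lambda_a\to\RR^2$ with $x(z)\in\supp\mu_z$ for all $z\in\Lambda_a$ satisfies
\[
V(x)\ge\frac1{128}\sum_{k=1}^K\gamma_k\theta_k .
\]
\end{lemma}
\begin{proof}
Fix $k\le K$, and call an edge $k$-long if $|x(z)-x(z')|\ge a_k/4$. Consider the boundary of a lattice square that lies in the ring of a good site and surrounds that site. We claim that it contains a $k$-long edge.

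Suppose not. At a starting vertex, take the $k$-sum within $2a_k/M$ of $x$. Continue each of its terms continuously around the square, and call the sum $P$. No term vanishes in the ring, by Lemma~\ref{lem:good}, so the continuation is unique. Along one edge, $P$ moves by at most $k\delta\le a_k/100$. Assume $|x(z)-P(z)|\le2a_k/M$, and let $z'$ be the next vertex. The $k$-sum within $2a_k/M$ of $x(z')$ is at distance at most
\[
a_k\Big(\frac2M+\frac14+\frac2M+\frac1{100}\Big)<\frac{a_k}2
\]
from $P(z')$. By Lemma~\ref{lem:good}, it equals $P(z')$. So $x$ stays within $2a_k/M$ of $P$ for a full turn. But after this turn the $k$-th term has changed sign, and $P$ ends at a different $k$-sum. This contradicts Lemma~\ref{lem:good} and proves the claim.

Each ring contains at least $\ell_k/(8\delta)$ disjoint concentric squares of this kind. The rings of level $k$ are disjoint, and there are at least $\ell_k^{-2}/2$ sites. The number of $k$-long edges is thus at least $\gamma_k/(16\delta\ell_k)$. Since $a_{k+1}\le a_k/M$, each edge satisfies
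\[
\sum_{k\le K}a_k\mathbf 1\{\text{the edge is $k$-long}\}\le8|x(z)-x(z')| .
\]
Summing over the edges gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, (i) and (iii)]
For (i), let $K$ be the largest integer with $\delta\le M^{-K}/(100K^{3/2})$, so that $K\asymp\log(1/\delta)$. Take $\theta_k=K^{-1/2}$ for $k\le K$, and $\theta_k=0$ afterwards. By Lemma~\ref{lem:good}, some choice of phases gives $\sum_{k\le K}\gamma_k\theta_k\ge\sqrt K/2$. Lemmas~\ref{lem:cuts} and~\ref{lem:reduction} then give $\cL_\delta(f)\ge\sqrt K/256-8$.

For (iii), take $\theta_k=1/(2k)$. The ratios $\sum_{k\le K}\gamma_k\theta_k\big/\sum_{k\le K}\theta_k$ lie in $[0,1]$ and have mean at least $1/2$. By Fatou's lemma, their upper limit is positive for some choice of phases. For this choice, $\sum_k\gamma_k\theta_k=\infty$. Let $u$ be measurable with $u(z)\in\supp\mu_z$ almost everywhere. Lemma~\ref{lem:cuts} applies to $u$ on almost every lattice $\Lambda_a$, in almost every two-dimensional slice. Averaging gives $\cL_\delta(u)\to\infty$ as $\delta\to0$. For a map of bounded variation, $\cL_\delta(u)$ is bounded. Finally, by Fubini's theorem, almost every sample path of a lift lies in $\supp\mu_z$ for almost every $z$.
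\end{proof}

\subsection{Decoders with bounded speed in \texorpdfstring{$W_1$}{W1}}\label{app:w1}

We prove part (ii) of Theorem~\ref{thm:lower}. Let $K$ be the largest integer with $\delta\le K^{-5K}$. Then $K\asymp\log(1/\delta)/\log\log(1/\delta)$, and we may assume that $K$ is large. All constants in this section are absolute.

\paragraph{Two tracks.}
Let $\Gamma:\RR/2K\ZZ\to\RR^2$ be a closed curve of unit speed, made of two horizontal segments joined by half-circles of radius $1$, which we call the bends. We centre it so that $\Gamma(t+K)=-\Gamma(t)$. For $\tau=\pm1$, let $\Gamma_\tau(t)$ be the point $\Gamma(t)$ moved by $\tau/K$ along the outward normal. Then $|\Gamma_\tau|\le K$, the curves $\Gamma_\tau$ are $2$-Lipschitz, and
\begin{equation}\label{eq:track}
|\Gamma_\tau(t)-\Gamma_{\tau'}(t')|\ge c\min\Big(1,\;|t-t'|+\frac1K\mathbf 1_{\tau\ne\tau'}\Big).
\end{equation}
Here and below, $|t-t'|$ is the distance in $\RR/2K\ZZ$. Put
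\[
m(\tau,t)=1+\frac\tau2\langle\Gamma'(t),e_1\rangle\in\big[\tfrac12,\tfrac32\big].
\]
This function is $\frac12$-Lipschitz in $t$. Outside the bends, $\frac\tau2\Gamma_\tau'(t)=(m(\tau,t)-1)e_1$.

\paragraph{The decoder.}
Let $\ell_k=K^{-3k}$. Let $\chi:\RR\to[0,1]$ be $1$-Lipschitz and $4$-periodic, equal to $1$ on $[0,1]$ and to $0$ on $[2,3]$. At the latent point $z$, we draw independent \emph{labels} $(\tau_k,j_k)$ for $1\le k\le K$. The sign $\tau_k$ equals $+1$ with probability $\chi(z_2/\ell_k)$, and $j_k$ is uniform on $\ZZ/2K^2\ZZ$ and independent of $\tau_k$. We set
\[
t_k=\frac{\tau_kz_1}{2\ell_k}+\frac{j_k}K,\qquad
\lambda_k=\prod_{i\le k}m(\tau_i,t_i),\qquad
b_k=\lambda_{k-1}\ell_k,
\]
with $\lambda_0=1$. Let $\mu_z$ be the law of
\begin{equation}\label{eq:x}
x=z_1e_1+\sum_{k=1}^Kb_k\,\Gamma_{\tau_k}(t_k).
\end{equation}
Adding $K^2$ to $j_k$ changes the sign of $\Gamma'(t_k)$. Hence $\EE\,m(\tau_k,t_k)=1$ and $\EE\lambda_k=1$. Since $b_{k+1}\le\frac32K^{-3}b_k$, we also have
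\begin{equation}\label{eq:rest}
\sum_{i>k}b_i\le CK^{-3}b_k,\qquad\Big|\sum_{i>k}b_i\Gamma_{\tau_i}(t_i)\Big|\le CK^{-2}b_k .
\end{equation}
When $z_1$ varies and the labels of the levels $i<k$ are fixed,
\begin{equation}\label{eq:logb}
\Big|\frac{d}{dz_1}\log b_k\Big|\le\sum_{i<k}\frac1{2\ell_i}\le\frac1{\ell_{k-1}}.
\end{equation}

\begin{lemma}\label{lem:w1lip}
We have $W_1(\mu_z,\mu_{z'})\le C|z-z'|$. For fixed labels, the point \eqref{eq:x} is a $C2^K$-Lipschitz function of $z$.
\end{lemma}
\begin{proof}
The law of the labels does not depend on $z_1$, so we keep them fixed when $z_1$ varies. We differentiate \eqref{eq:x} using \eqref{eq:logb} and the identity $1+\sum_k\lambda_{k-1}(m(\tau_k,t_k)-1)=\lambda_K$. Almost everywhere,
\[
\Big|\frac{dx}{dz_1}\Big|\le\lambda_K+C\sum_{k=1}^K\lambda_{k-1}\big(\mathbf 1\{t_k\text{ lies in a bend}\}+K^{-2}\big).
\]
This is always at most $C2^K$. The variable $t_k$ is independent of $\lambda_{k-1}$, and lies in a bend with probability at most $C/K$. The expectation is therefore at most $C$.

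When $z_2$ varies, only the law of the labels changes. We change it one level at a time, keeping the other labels fixed. The two laws of $\tau_k$ can be coupled so that they differ with probability at most $|z_2-z_2'|/\ell_k$. The conditional laws of $t_k$ for the two signs are translates of each other by at most $1/K$. So if the sign changes, we can move $t_k$ by at most $1/K$, and by \eqref{eq:rest} the point $x$ moves by at most $Cb_k/K$. This coupling is independent of the earlier labels, and $\EE b_k=\ell_k$. Each of the $K$ levels thus costs at most $C|z_2-z_2'|/K$.
\end{proof}

\begin{lemma}\label{lem:w1cuts}
Every random $x$ on $\Lambda_a$ with $x(z)\sim\mu_z$ for all $z\in\Lambda_a$ satisfies $\EE V(x)\ge cK$.
\end{lemma}
\begin{proof}
By conditional sampling, we attach to each vertex labels that have the law above and produce $x(z)$ through \eqref{eq:x}.

\emph{Step 1: the cost of an edge.} Consider an oriented edge from $z$ to $z'$. Unprimed quantities belong to $z$, and primed quantities to $z'$. A tilde denotes a quantity computed at $z'$ with the labels of $z$. Let $n$ be the first level at which the labels of $z$ and $z'$ differ, with $n=\infty$ if there is none. Define
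\[
\zeta_k=\begin{cases}0,&k<n,\\ \min(1,|t_n'-\tilde t_n|),&k=n,\\ 1,&k>n.\end{cases}
\]
We claim that
\begin{equation}\label{eq:edge}
|x(z)-x(z')|\ge c\sum_{k=1}^Kb_k\zeta_k .
\end{equation}
We may assume $n\le K$. The points $\tilde x$ and $x(z')$ have the same terms before level $n$, and $\tilde b_n=b_n'$. By \eqref{eq:logb}, $\tilde b_n\ge b_n/2$. Either $\tau_n\ne\tau_n'$ or $|t_n'-\tilde t_n|\ge1/K$. For large $K$, \eqref{eq:track} and \eqref{eq:rest} therefore give
\[
|\tilde x-x(z')|\ge c\,b_n\max(\zeta_n,1/K).
\]
By Lemma~\ref{lem:w1lip}, $|\tilde x-x(z)|\le C2^KK^{-5K}$. This is negligible compared with $b_n/K\ge2^{-K}K^{-3K-1}$. Since $\sum_{k>n}b_k\le b_n/K$, we obtain \eqref{eq:edge}.

\emph{Step 2: the cost of a loop.} Fix $k$, and a square $\ell_k(4y+[0,4]^2)\subset[0,1]^2$ with $y\in\ZZ^2$. In the coordinates $z/\ell_k-4y$, consider a lattice rectangle whose left and bottom sides have coordinates in $[0,1]$, and whose right and top sides have coordinates in $[2,3]$. We traverse its boundary anticlockwise, starting from its lower left corner $z_0$.

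Almost surely, $\tau_k=+1$ on the bottom side and $\tau_k=-1$ on the top side. The increments $\tilde t_k-t_k=\tau_k(z_1'-z_1)/(2\ell_k)$ thus add up to the width divided by $\ell_k$, a number in $[1,3]$. But $t_k$ returns to its initial value in $\RR/2K\ZZ$. It follows that $\sum|t_k'-\tilde t_k|\ge1$ around the loop.

If no edge of the loop has $n<k$, this gives $\sum\zeta_k\ge1$. In that case the labels before level $k$ are constant, so $b_k\ge b_k(z_0)/2$ along the loop by \eqref{eq:logb}. Otherwise, the first edge with $n<k$ has $\zeta_k=1$, and $b_k\ge b_k(z_0)/2$ at its starting point for the same reason. In both cases,
\[
\sum_{\text{loop}}b_k\zeta_k\ge\frac{b_k(z_0)}2,\qquad\text{and hence}\qquad\EE\sum_{\text{loop}}b_k\zeta_k\ge\frac{\ell_k}2 .
\]

\emph{Step 3: summation.} Each square contains at least $\lfloor\ell_k/\delta\rfloor$ disjoint nested loops of this kind, and there are at least $c\ell_k^{-2}$ squares. The expected sum of $b_k\zeta_k$ over all oriented edges is thus at least $c/\delta$. We sum over $k$ and apply \eqref{eq:edge}.
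\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, (ii)]
Dividing the data by the constant of Lemma~\ref{lem:w1lip} makes the decoder $W_1$-Lipschitz. Lemmas~\ref{lem:w1cuts} and~\ref{lem:reduction} give $\cL_\delta(f)\ge cK-8$.
\end{proof}

\subsection{The Riemannian energy}\label{app:riemann}

\begin{proof}[Proof of Proposition~\ref{prop:riemann}]
Let $\mu_z$ be uniform on $\pm\frac12s(2z_1,2z_2)$, with $s$ as in Section~\ref{app:w2}. This decoder is $W_2$-Lipschitz by \eqref{eq:slip}. Let $f$ be a smooth $\eps$-lift in $W_2$, with Jacobian $J$, and put $b(z)=\dist(f(z),\supp\mu_z)$. Then $\EE b(z)^2\le\eps^2$. Along a curve of unit speed, $b$ is Lipschitz with derivative at most $|J|+1$ in absolute value.

Fix the extra latent coordinates, and consider the circle of radius $\rho\in[\frac18,\frac14]$ around $(\frac12,\frac12)$. On this circle the two atoms are at distance $2\rho\ge\frac14$, and one turn exchanges them. If $b<\frac18$ on the whole circle, the nearest atom to $f(z)$ would define a continuous branch, which is impossible. Hence
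\[
\frac1{64}\le\max b^2\le\frac1{2\pi\rho}\oint b^2+2\oint b\,(|J|+1).
\]
We integrate over $\rho$ and over the extra coordinates, and take expectations. The Cauchy--Schwarz inequality gives
\[
\frac1{1024}\le\eps^2+\eps+\eps\sqrt{\cE_R(f)} .
\]
For small $\eps$, this implies $\cE_R(f)\ge c\,\eps^{-2}$.
\end{proof}

\end{document}
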